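\documentclass[12pt, reqno]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate, fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tmix}{t_{\operatorname{mix}}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sep}{sep}

\title{Cutoff Profiles for Contingency Table Walks over Any Modulus and for Torus Walks with Linear Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the total variation limit profile of the Diaconis--Gangolli random walk on $m\times n$ contingency tables over $\bbZ/q\bbZ$. For $m,n\ge3$ with $mn\to\infty$, and for any sequence of moduli $q\ge2$, cutoff occurs at time $\frac{mn\log(mn)}{8(1-\cos(2\pi/q))}$, and the profile is an error function. Earlier results located the cutoff only when $m$ and $n$ are comparable and $q$ is either very small or very large. We also treat $1\times n$ tables and $k$-way tables with fixed or slowly growing $k$, in continuous and discrete time. These results come from a theorem on finite abelian groups: if the eigenvalues of a walk satisfy an expansion condition and an overlap condition, then its total variation distance equals $\erf\sqrt{\log(1+\chi^2)/8}+o(1)$ uniformly in time, where $\chi^2$ is its chi-square distance. On $(\bbZ/q\bbZ)^n$ this gives cutoff for every $q$, with no smallness assumption on correlations, provided that the jumps have size $n^{o(1)}$ and the characteristic function obeys a linear decay bound.
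\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Basic Definitions}

The Diaconis--Gangolli walk \cite{DG} moves between tables with given row and column sums by adding a checkerboard of $\pm1$'s to a random $2\times2$ submatrix. Over $\bbZ_q:=\bbZ/q\bbZ$, its cutoff has been located at the two ends of the range of $q$. Nestoridi and Nguyen \cite{NN} handled $n\times n$ tables with $\log q\ll\sqrt{\log n}/\log\log n$. Fang and Heeszel \cite{FH} handled $1\times n$ tables with $q\gg n$, and $m\times n$ tables with $m\asymp n$ and $q\gg mn$. They also proved a cutoff criterion for walks on $\bbZ_q^n$ with large $q$ and weakly correlated increments.

In this paper we remove the restrictions on $q$ and on the shape of the table, and we compute the limiting distance at every point of the cutoff window. The method applies to tables with more than two indices, so we define the walk in that generality.

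\begin{definition}
An $n_1\times\dots\times n_k$ \emph{contingency table} over $\bbZ_q$ is an array $(x_a)$ of elements of $\bbZ_q$, indexed by the cells $a\in[n_1]\times\dots\times[n_k]$, with a prescribed sum along every line. A \emph{line} is a set of cells obtained by varying one index and fixing the others.
\end{definition}

For cells $a,b$, put
\[
g_{ab}:=(e_{b_1}-e_{a_1})\otimes\dots\otimes(e_{b_k}-e_{a_k}),
\]
where the $e_j$ are standard basis vectors. One jump of the Diaconis--Gangolli walk consists of two steps.
\begin{enumerate}[(i)]
\item Draw $(a,b)$ uniformly among the pairs of cells that differ in every index.
\item Add the \emph{move} $g_{ab}$ to the table.
\end{enumerate}
The cases $k=1$ and $k=2$ are the $1\times n$ and $m\times n$ walks of \cite{FH}. If $k\ge2$ and one side has length $2$, the first slice determines the second and performs the walk with that index deleted. For instance, the $2\times n$ walk is the $1\times n$ walk. We therefore assume $n_i\ge3$ for all $i$. Subtracting the initial table gives a random walk on the group $G$ of tables whose line sums are zero.

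More generally, let $G$ be a finite abelian group, and let $\{X_t\}_{t\ge0}$ start at $0$ and add independent copies of a random element $Y$ at rate $1$. Let $U$ be uniform on $G$, and let $f_t(x):=|G|\,\mathbb P(X_t=x)$. The total variation, chi-square and separation distances are
\[
d(t):=\tfrac12\bbE|f_t(U)-1|,\qquad \chi^2(t):=\bbE(f_t(U)-1)^2,\qquad \sep(t):=1-\min_xf_t(x).
\]
By translation invariance, any other starting point gives the same distances. Set $\tmix(\varepsilon):=\inf\{t:d(t)\le\varepsilon\}$. A sequence of walks has \emph{cutoff} if $\tmix(\varepsilon)/\tmix(1-\varepsilon)\to1$ for each $\varepsilon\in(0,1)$. Its \emph{window} is $\cO(w)$ if $|\tmix(\varepsilon)-\tmix(1-\varepsilon)|=\cO(w)$ for each $\varepsilon$.

\subsection{Notations}

We always consider a sequence of walks. The symbols $\cO$, $o$, $\ll$ and $\asymp$ refer to this sequence, and a \emph{constant} does not vary along it. We write $[n]=\{1,\dots,n\}$ and $\bbN=\{0,1,2,\dots\}$.

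The dual group $\widehat G$ is written additively, and $\rho_y$ is the character indexed by $y\in\widehat G$. We put
\[
\Psi(y):=1-\bbE\rho_y(Y),\qquad \psi(y):=\operatorname{Re}\Psi(y),\qquad
W(y,z):=\bbE\big[\,|1-\rho_y(Y)|\,|1-\rho_z(Y)|\,\big].
\]
The \emph{overlap} $W$ replaces the covariance matrix of the increment, and it is meaningful for every modulus. Finally, let
\[
F(v):=\erf\sqrt{v/8},\qquad \erf(x):=\frac2{\sqrt\pi}\int_0^xe^{-z^2}\,dz .
\]
For $v>0$, $F(v)$ is the total variation distance between the normal laws $\mathcal N(0,v)$ and $\mathcal N(v,v)$.

\subsection{Main Results}

\begin{theorem}\label{tables}
Consider the Diaconis--Gangolli walk on $n_1\times\dots\times n_k$ tables over $\bbZ_q$, where $q\ge2$, $k\ge1$ and $n_1,\dots,n_k\ge3$ may all vary. Suppose that $N:=n_1\cdots n_k\to\infty$ and $2^k\ll\log N/\log\log N$. Let $M:=N$ if $q=2$ and $M:=2N$ if $q\ge3$. Fix $c\in\bbR$ and set
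\[
t:=\frac{N(\log M+c)}{2^{k+1}(1-\cos(2\pi/q))}.
\]
\begin{enumerate}[(a)]
\item We have
\[
d(t)\to\erf\left(\frac{e^{-c/2}}{\sqrt8}\right),\qquad \chi^2(t)\to\exp(e^{-c})-1 .
\]
Both limits also hold for the discrete-time walk after $\lfloor t\rfloor$ steps.
\item Suppose that $k$ is constant, and let $\beta:=-\min_{x\in G}\frac1N\sum_a\cos(2\pi x_a/q)$. Then $\frac12 3^{-k}\le\beta\le1$, and the continuous-time walk satisfies
\[
\sep(2t)=1-\exp(-\beta e^{-c})+o(1).
\]
If $\min_in_i\to\infty$, then $\beta=1+o(1)$ for even $q$ and $\beta=\cos(\pi/q)+o(1)$ for odd $q$.
\end{enumerate}
\end{theorem}

The condition on $k$ is automatic for $k=1,2$. For every $q$, the $1\times n$ walk and the $m\times n$ walk with $m,n\ge3$ thus have cutoff at
\[
\frac{n\log n}{4(1-\cos(2\pi/q))}\qquad\text{and}\qquad\frac{mn\log(mn)}{8(1-\cos(2\pi/q))},
\]
with windows of exact order $nq^2$ and $mnq^2$. This includes tables with a bounded number of rows. Since $1-\cos(2\pi/q)\sim2\pi^2/q^2$ for large $q$, we recover the cutoff times in \cite[Theorems 1 and 2]{FH}. Separation cutoff occurs at twice these times.

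We deduce Theorem \ref{tables} from a general result, which needs no symmetry of $Y$.

\begin{definition}\label{conditions}
Let $S\subset\widehat G\setminus\{0\}$ generate $\widehat G$, with $S=-S$ and $M:=|S|\to\infty$. Let $|y|$ be the least number of elements of $S$, repetitions allowed, that sum to $y$. Assume $\lambda:=\max_{u\in S}\psi(u)>0$. The \emph{Expansion Condition} holds, with a constant $\delta\in(0,1]$ and a possibly varying $\kappa\in(0,1]$, if
\[
\psi(y)\ge\lambda\max\{\delta,\kappa|y|\}\qquad\text{for all }y\ne0 .
\]
The \emph{Overlap Condition} holds if, for the same $\kappa$,
\[
\log(R\log M)\ll\kappa\log M,\qquad\text{where }R:=\frac1\lambda\max_{u\in S}\sum_{u'\in S}W(u,u').
\]
\end{definition}

For constant $\kappa$, the Overlap Condition just says that $R=M^{o(1)}$.

\begin{theorem}\label{general}
Suppose that a sequence of random walks on finite abelian groups meets the Expansion and Overlap Conditions.
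\begin{enumerate}[(a)]
\item We have
\begin{equation}\label{universal}
\sup_{t\ge0}\Big|d(t)-F\big(\log(1+\chi^2(t))\big)\Big|\to0 .
\end{equation}
There is cutoff at a time of order $\lambda^{-1}\log M$, with window $\cO(\lambda^{-1})$.
\item Suppose also that $\psi(y)\ge(1+\delta)\lambda$ for all $y\notin S\cup\{0\}$. Put $V_S(s):=\sum_{u\in S}e^{-s\psi(u)}$. Then $\sup_{t\ge0}|d(t)-F(V_S(2t))|\to0$. Along any times $s$ with $V_S(s)\to v\in(0,\infty)$, we have $\chi^2(s/2)\to e^v-1$ and
\begin{equation}\label{local}
\max_{x\in G}\Big|f_s(x)-\exp\Big(\sum_{u\in S}e^{-s\Psi(u)}\overline{\rho_u(x)}\Big)\Big|\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

On the torus, the hypotheses can be phrased through the characteristic function $\Phi_Y$ and the correlation matrix of the lifted increment.

\begin{theorem}\label{torus}
Let $n\to\infty$, and let $q=q(n)\ge2$ be arbitrary. Let $Y\in\bbZ^n$ satisfy $\|Y\|_1\le r=n^{o(1)}$ and $\bbE Y_i^2\le\sigma^2/n$ for all $i$, where $\sigma=\sigma(n)>0$. Suppose that, for a constant $\kappa\in(0,1]$,
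\begin{equation}\label{lineardecay}
1-\operatorname{Re}\Phi_Y\left(\frac{2\pi y}q\right)\ge\kappa\,\frac{2\pi^2\sigma^2}{nq^2}\,\|y\|_1\qquad\text{for all }y\in(\bbZ\cap[-q/2,q/2))^n .
\end{equation}
\begin{enumerate}[(a)]
\item The walk on $\bbZ_q^n$ with increment $Y\bmod q$ satisfies \eqref{universal}. It has cutoff at a time of order $nq^2\log(n)/\sigma^2$, with window $\cO(nq^2/\sigma^2)$.
\item Suppose also that $r^2\log n\ll q^2$, and that $Y$ is centered with covariance matrix $\frac{\sigma^2}n\Gamma$, where $\Gamma_{ii}=1$ and $|\Gamma_{ij}|\le\kappa/8$ for $i\neq j$. Then, for each $c\in\bbR$,
\[
d\left(\frac{nq^2(\log(2n)+c)}{4\pi^2\sigma^2}\right)\to\erf\left(\frac{e^{-c/2}}{\sqrt8}\right).
\]
\end{enumerate}
\end{theorem}

The cutoff criterion of \cite[Theorem 3]{FH} assumes, among other things, symmetry, equal variances, $q\to\infty$ and correlations $o(1/\log n)$. Part (a) assumes none of these. Part (b) gives the cutoff time of \cite{FH}, together with the profile, for correlations of constant size. Neither criterion contains the other, since that of \cite{FH} permits larger jumps and does not require \eqref{lineardecay}.

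\subsection{Background}

The closest works are \cite{NN} and \cite{FH}. Both bound the $\ell^2$ sum of the eigenvalues, and their estimates lose powers of $q$ when frequencies are counted. This is the source of their restrictions on the modulus. Neither obtains a profile.

Several recent theorems give cutoff without identifying its time or shape. Hermon, Huang and Salez \cite{HHS} treat nilpotent groups under a degree condition, and Pedrotti and Salez \cite{PS} bound the window through a local Poincar\'e constant. Blachar, Hermon and Salez \cite{BHS} prove that an abelian walk has cutoff when
\[
\mathrm{gap}\cdot\tmix\gg\max\{1,\log(1/(\mu_\star\tmix))\},
\]
where $\mu_\star$ is the least positive jump probability. For $n\times n$ tables we have $\mathrm{gap}\cdot\tmix\asymp\log n$ and $\mu_\star\asymp n^{-4}$, so this criterion applies only when $q\ge n^{1-o(1)}$. To our knowledge, even the existence of cutoff was open for intermediate moduli such as $q=\lfloor\sqrt n\rfloor$.

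The error function profile goes back to the work of Diaconis, Graham and Morrison \cite{DGM} on the hypercube; see \cite{BLY} for product chains. Spectral methods for limit profiles were developed by Teyssier \cite{T} and by Nestoridi and Olesker-Taylor \cite{NO}.

Our proof borrows several ideas. Hough \cite{H} and Hough, Jerison and Levine \cite{HJL} proved cutoff for particular abelian walks by splitting frequencies into almost independent clusters. Lemmas \ref{cluster} and \ref{trees} form a one-sided version of the tree-graph estimates of statistical mechanics, in the spirit of Penrose \cite{P} and Procacci and Yuhjtman \cite{PY}. The Expansion Condition is a form of coboundary expansion, and we verify it with the averaging argument of Linial and Meshulam \cite{LM} and Meshulam and Wallach \cite{MW}. Identifying a density from its second moment and its correlations with a few statistics is the principle behind small subgraph conditioning \cite{RW,J}. What we add is a cluster bound that is uniform in the group and allows a redundant generating set $S$. For tables, it lets us treat all cells alike, including those of the last row and column.

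\subsection{Outline}

Section 2 proves the cluster bound. Section 3 constructs a distinguishing statistic and shows that it is asymptotically Gaussian. Section 4 gives a matching upper bound on the $\ell^2$ sum. Section 5 combines the two to prove Theorems \ref{general} and \ref{torus}, and discusses the hypotheses. Section 6 proves Theorem \ref{tables}.

\section{Key Lemmas}

\subsection{Eigenvalues and Overlaps}

Let $Z(s):=\sum_{y\in\widehat G}e^{-s\psi(y)}$. Since $\bbE\rho_y(X_t)=e^{-t\Psi(y)}$, Parseval's identity gives
\begin{equation}\label{parseval}
1+\chi^2(t)=\bbE f_t(U)^2=Z(2t).
\end{equation}

\begin{lemma}\label{overlap}
The function $W$ is symmetric, and
\[
W(y,y)=2\psi(y),\qquad W(-y,z)=W(y,z),\qquad W(y+y',z)\le W(y,z)+W(y',z).
\]
For any $y_1,\dots,y_j\in\widehat G$,
\begin{equation}\label{additive}
\Big|\Psi\Big(\sum_iy_i\Big)-\sum_i\Psi(y_i)\Big|\le\sum_{i<i'}W(y_i,y_{i'}).
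\end{equation}
\end{lemma}

\begin{proof}
Complex numbers $\alpha,\alpha'$ of modulus one satisfy $|1-\alpha|^2=2(1-\operatorname{Re}\alpha)$, $|1-\bar\alpha|=|1-\alpha|$ and $|1-\alpha\alpha'|\le|1-\alpha|+|1-\alpha'|$. This gives the first three relations. The identity
\[
1-\alpha\alpha'=(1-\alpha)+(1-\alpha')-(1-\alpha)(1-\alpha')
\]
gives \eqref{additive} for $j=2$. The general case follows by induction and the subadditivity of $W$.
\end{proof}

In particular, $R\ge2$. Small jumps give an upper bound on $R$ that does not involve $q$.

\begin{lemma}\label{jumps}
Let $G$ be a subgroup of $\bbZ_q^N$, and let $S=\{\pm u_1,\dots,\pm u_N\}$, where $\rho_{u_j}(x)=e^{2\pi ix_j/q}$. If $Y$ is the reduction of an integer vector of $\ell^1$ norm at most $r$, then $R\le4r$.
\end{lemma}

\begin{proof}
Put $\theta:=|1-e^{2\pi i/q}|$. Then $\sum_{u'\in S}|1-\rho_{u'}(Y)|\le2r\theta$, while $|1-\rho_u(Y)|$ is either zero or at least $\theta$. Hence $\sum_{u'\in S}W(u,u')\le2r\,\bbE|1-\rho_u(Y)|^2=4r\psi(u)$.
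\end{proof}

\subsection{A Cluster Bound}

From here to the end of Section 5.1, we divide $\Psi$, $\psi$ and $W$ by $\lambda$ and multiply time by $\lambda$. Thus $\lambda=1$, and \eqref{parseval} and Lemma \ref{overlap} remain valid.

A \emph{word} is a vector $a\in\bbN^S$. Its length is $|a|:=\sum_ua_u$ and its value is $[a]:=\sum_ua_uu\in\widehat G$. Order the words by length, breaking ties lexicographically. Call a word \emph{normal} if it is the least word with its value, as for the standard monomials of a Gr\"obner basis. Each $y\in\widehat G$ is the value of exactly one normal word, and this word has length $|y|$.

If $a$ is normal and $b\le a$ coordinatewise, then $b$ is normal. Indeed, if a smaller word $b'$ had the value of $b$, then $a-b+b'$ would be smaller than $a$ and have the value of $a$. In particular, the restriction $a|_B$ of a normal word to any $B\subset S$ is normal.

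Given $s>0$ and a word $a$, form a random graph on the support of $a$ by joining each pair $u\neq u'$ independently with probability $1-\exp(-sa_ua_{u'}W(u,u'))$. For $a\ne0$, let $p_s(a)$ be the probability that this graph is connected.

\begin{lemma}\label{cluster}
For every $s>0$,
\[
\log Z(s)\le\sum_{a\ne0\text{ normal}}p_s(a)\,e^{-s\psi([a])}.
\]
\end{lemma}

\begin{proof}
Fix a normal word $a\neq0$ and a partition $\mathcal Q$ of its support. Let $I$ be the sum of $a_ua_{u'}W(u,u')$ over the unordered pairs $\{u,u'\}$ separated by $\mathcal Q$. The probability that the components of the random graph are the blocks of $\mathcal Q$ equals
\[
e^{-sI}\prod_{B\in\mathcal Q}p_s(a|_B).
\]
By Lemma \ref{overlap},
\[
e^{-s\psi([a])}\le e^{sI}\prod_{B\in\mathcal Q}e^{-s\psi([a|_B])}.
\]
Multiply this inequality by the probability above, so that the factors $e^{\pm sI}$ cancel, and sum over $\mathcal Q$. We get
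\[
e^{-s\psi([a])}\le\sum_{\mathcal Q}\prod_{B\in\mathcal Q}p_s(a|_B)\,e^{-s\psi([a|_B])}.
\]
The set $\{a|_B:B\in\mathcal Q\}$ consists of distinct nonzero normal words, and it determines both $a$ and $\mathcal Q$. Summing over $a$ therefore yields
\[
Z(s)\le\prod_{b\ne0\text{ normal}}\big(1+p_s(b)e^{-s\psi([b])}\big).
\]
Now use $\log(1+x)\le x$.
\end{proof}

\begin{lemma}\label{trees}
If $sR\ge1$, then $\sum_{|a|=\ell}p_s(a)\le M(11sR)^\ell$ for every $\ell\ge1$.
\end{lemma}

\begin{proof}
Suppose that $a$ has support $\{u_1,\dots,u_j\}$, with multiplicities $a_1,\dots,a_j\ge1$. A union bound over the trees $T$ on $[j]$ gives
\[
p_s(a)\le s^{j-1}\sum_T\prod_{i}a_i^{\deg_T(i)}\prod_{\{i,i'\}\in T}W(u_i,u_{i'}).
\]
Removing leaves one at a time shows that the sum of the last product over $(u_1,\dots,u_j)\in S^j$ is at most $MR^{j-1}$. By the weighted form of Cayley's formula,
\[
\sum_T\prod_ia_i^{\deg_T(i)}=\ell^{j-2}\prod_ia_i\le\ell^j2^\ell .
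\]
Each word is listed $j!$ times, and $\ell^j/j!\le e^\ell$. There are fewer than $2^\ell$ compositions $(a_1,\dots,a_j)$ of $\ell$, and each has $j\le\ell$. The total is thus at most $M(4e\,sR)^\ell$, and $4e<11$.
\end{proof}

\section{A Gaussian Distinguishing Statistic}

\subsection{Setup}

Assume the Expansion and Overlap Conditions, and put
\[
K:=\lceil4/\kappa\rceil,\qquad\eta:=(\log M)^{-4},\qquad D:=R/\eta .
\]
The Overlap Condition says that $K\log(R\log M)\ll\log M$. In particular $K\ll\log M$, and
\begin{equation}\label{scales}
(KD)^K=M^{o(1)},\qquad K^2\eta\log M\to0 .
\end{equation}

Say that $y,z\in\widehat G$ are \emph{linked} if $W(y,z)\ge\eta$. For large $M$, every $y\ne0$ is linked to $y$ and to $-y$, because $W(y,\pm y)=2\psi(y)\ge2\delta$. The links among the entries of a tuple $(y_1,\dots,y_j)$ define a graph on $[j]$, and we call the tuple \emph{connected} if this graph is connected.

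Let $\cP$ be the set of nonzero sums $u_1+\dots+u_j$, where $j\le K$ and $(u_1,\dots,u_j)\in S^j$ is connected. Note that $S\subset\cP=-\cP$.

\begin{lemma}\label{sparse}
We have $|\cP|\le M^{1+o(1)}$. Each element of $\cP$ is linked to at most $\Delta=M^{o(1)}$ elements of $\cP$.
\end{lemma}

\begin{proof}
An element of $S$ is linked to at most $D$ elements of $S$. A connected tuple containing a given $u\in S$ can be reordered so that it starts with $u$ and each later entry is linked to an earlier one. Such tuples of length at most $K$ therefore have at most $K(KD)^{K-1}\le(KD)^K$ different sums. So $|\cP|\le M(KD)^K$.

Let $y,z\in\cP$ be linked. By subadditivity, a connected tuple of length at most $K$ representing $z$ has an entry $u$ with $W(y,u)\ge\eta/K$. Since $\sum_{u\in S}W(y,u)\le KR$, there are at most $K^2D$ such $u$. We may thus take $\Delta=K^2D(KD)^K$. Both claims now follow from \eqref{scales}.
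\end{proof}

Define
\[
V(s):=\sum_{y\in\cP}e^{-s\psi(y)}.
\]
In Lemmas \ref{moments}, \ref{upper} and \ref{profile}, we fix a sequence of times $t$ such that
\begin{equation}\label{time}
V(2t)\to v\in(0,\infty).
\end{equation}
Since $Me^{-s}\le V(s)\le M^{1+o(1)}e^{-\delta s}$, such times satisfy
\begin{equation}\label{range}
\log M-\cO(1)\le2t\le(\delta^{-1}+o(1))\log M .
\end{equation}
Let $w_y:=e^{-t\Psi(y)}$. Our statistic is the part of the Fourier series of $f_t$ indexed by $\cP$:
\[
L:=\sum_{y\in\cP}w_y\overline{\rho_y}=\sum_{y\in\cP}\overline{w_y}\,\rho_y .
\]
It is real, because $w_{-y}=\overline{w_y}$.

\subsection{Moments}

\begin{lemma}\label{moments}
Let $B=\sum_{y\in\cP}b_y\rho_y$, where $b_{-y}=\overline{b_y}$ and $|b_y|\le C|w_y|$ for a constant $C$. Put $\tau^2:=\sum_y|b_y|^2$ and $\mu:=\sum_yb_yw_y$, and let $\xi$ be standard normal. For each fixed $\ell\ge1$,
\[
\bbE B(U)^\ell=\bbE(\tau\xi)^\ell+o(1),\qquad \bbE B(X_t)^\ell=\bbE(\mu+\tau\xi)^\ell+o(1).
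\]
\end{lemma}

\begin{proof}
We prove both statements together. Let $\varphi(z):=\mathbf 1\{z=0\}$ in the first case, and $\varphi(z):=e^{-t\Psi(z)}$ in the second. The moment equals
\begin{equation}\label{expansion}
\sum_{(y_1,\dots,y_\ell)\in\cP^\ell}b_{y_1}\cdots b_{y_\ell}\,\varphi(y_1+\dots+y_\ell).
\end{equation}
Put $\omega:=e^{-\delta t}$. Then $|\varphi(z)|\le|w_z|\le\omega$ for $z\ne0$. By \eqref{range}, $\omega=\cO(M^{-\delta/2})$, so $\Delta^j\omega\to0$ for each fixed $j$.

Given a tuple, let $\mathcal Q$ be the partition of $[\ell]$ into the components of its link graph, and let $z_A:=\sum_{i\in A}y_i$ for $A\in\mathcal Q$. We claim that, uniformly over tuples,
\begin{equation}\label{factor}
\varphi(y_1+\dots+y_\ell)=(1+o(1))\prod_{A\in\mathcal Q}\varphi(z_A).
\end{equation}
In the second case this follows from Lemma \ref{overlap}, since $t\ell^2\eta\to0$. In the first case, suppose that $\sum_iy_i=0$. Then
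\[
2\psi(z_A)=W(z_A,-z_A)=W\Big(z_A,\sum_{i\notin A}y_i\Big)\le\ell^2\eta<2\delta
\]
for large $M$, so every $z_A$ is zero. The converse is clear, and \eqref{factor} holds exactly.

Give a connected tuple $(y_1,\dots,y_j)\in\cP^j$ the weight $b_{y_1}\cdots b_{y_j}\varphi(y_1+\dots+y_j)$. For $j=1$, the weight of $y$ is $\cO(|w_y|^2)$. These weights sum to $\mu'$, where $\mu'=0$ in the first case and $\mu'=\mu$ in the second. For $j\ge2$, at most $j^{j-2}\Delta^{j-1}$ connected tuples have a given entry in a given position. The arithmetic--geometric mean inequality then gives
\[
\sum_{\text{connected}}|b_{y_1}\cdots b_{y_j}|\le j^{j-2}\Delta^{j-1}\sum_{y\in\cP}|b_y|^j=\cO(\Delta^{j-1}\omega^{j-2}).
\]
So the total absolute weight is $o(1)$ when $j\ge3$. When $j=2$, the pairs with $y_1+y_2\ne0$ have total absolute weight $\cO(\Delta\omega)=o(1)$. The pair $(y,-y)$ has weight $|b_y|^2$, and these weights sum to $\tau^2$.

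All the absolute totals are bounded. Hence the error in \eqref{factor} changes \eqref{expansion} by $o(1)$, and we may discard every tuple with a component other than a singleton or a pair $(y,-y)$. What remains is a sum over partitions of $[\ell]$ into singletons and pairs. Each block carries one label $y\in\cP$, of weight $\cO(|w_y|^2)$, and the labels must be pairwise unlinked. Dropping this last restriction costs $o(1)$, because
\[
\sum_{y,z\in\cP\text{ linked}}|w_y|^2|w_z|^2\le\Delta\omega^2V(2t)\to0 .
\]
Each singleton now contributes a factor $\mu'$, and each pair a factor $\tau^2$. The resulting sum over partitions is $\bbE(\mu'+\tau\xi)^\ell$.
\end{proof}

For $B=L$ we have $\mu=\tau^2=V(2t)$. The moments of $L(U)$ thus converge to those of $\mathcal N(0,v)$, and the moments of $L(X_t)$ to those of $\mathcal N(v,v)$.

\section{Upper Bound for the $\ell^2$ Sum}

\begin{lemma}\label{upper}
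Under \eqref{time}, $\limsup Z(2t)\le e^v$.
\end{lemma}

\begin{proof}
Put $s:=2t$. We split the sum in Lemma \ref{cluster} into three regimes.

\emph{Regime 1: $|a|>K$.} By \eqref{range} and the Overlap Condition, for large $M$,
\[
11sRe^{-\kappa s}=\cO(R\log M)\,M^{-\kappa}\le M^{-\kappa/2}\le\tfrac12 .
\]
A normal word satisfies $\psi([a])\ge\kappa|a|$. By Lemma \ref{trees}, this regime contributes at most
\[
M\sum_{\ell>K}M^{-\kappa\ell/2}\le M^{1-\kappa K/2}\le M^{-1}.
\]

\emph{Regime 2: $|a|\le K$, and the support of $a$ is connected by links.} These normal words have distinct values, all in $\cP$. Since $p_s(a)\le1$, they contribute at most $V(s)$.

\emph{Regime 3: $|a|\le K$, and the support of $a$ has link components $B_1,\dots,B_j$ with $j\ge2$.} To be connected, the random graph needs an edge between two of these components, so $p_s(a)\le sK^2\eta$. Lemma \ref{overlap} gives
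\[
\psi([a])\ge\sum_i\psi([a|_{B_i}])-K^2\eta .
\]
The words $a|_{B_i}$ are distinct words from Regime 2, and the set they form determines $a$. So this regime contributes at most
\[
sK^2\eta\,e^{sK^2\eta}\prod_{y\in\cP}\big(1+e^{-s\psi(y)}\big)\le sK^2\eta\,e^{sK^2\eta+V(s)},
\]
which tends to zero by \eqref{scales} and \eqref{range}.

Altogether, $\log Z(s)\le V(s)+o(1)$.
\end{proof}

\section{Limit Profiles for a Family of Random Walks}

\subsection{Walks on Abelian Groups}

The bound $e^v$ is the second moment of the likelihood ratio of $\mathcal N(v,v)$ to $\mathcal N(0,v)$. Thus $L$ already accounts for the whole $\ell^2$ sum, and this determines $f_t$.

\begin{lemma}\label{profile}
Under \eqref{time}, we have $Z(2t)\to e^v$ and $d(t)\to F(v)$. Moreover,
\[
\max_{x\in G}\big|f_{2t}(x)-e^{\Lambda(x)}\big|\to0,\qquad\text{where }\Lambda(x):=\sum_{y\in\cP}w_y^2\,\overline{\rho_y(x)}.
\]
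\end{lemma}

\begin{proof}
Let $\zeta\sim\mathcal N(0,v)$ and $h(x):=e^{x-v/2}$, so that $\bbE h(\zeta)^2=e^v$. For a real polynomial $p$, Lemma \ref{moments} gives $\bbE p(L(U))^2\to\bbE p(\zeta)^2$ and
\[
\bbE\big[f_t(U)p(L(U))\big]=\bbE p(L(X_t))\to\bbE p(\zeta+v)=\bbE\big[h(\zeta)p(\zeta)\big].
\]
Expanding the square and using \eqref{parseval} and Lemma \ref{upper}, we obtain
\begin{equation}\label{approx}
\limsup\bbE\big(f_t(U)-p(L(U))\big)^2\le\bbE\big(h(\zeta)-p(\zeta)\big)^2 .
\end{equation}
Polynomials are dense in $L^2$ of a Gaussian measure, so the right side can be made arbitrarily small. The triangle inequality now gives $Z(2t)=\bbE f_t(U)^2\to e^v$.

By the method of moments, $L(U)$ converges in law to $\zeta$. Since $p(L(U))$ is bounded in $L^2$, we have $\bbE|p(L(U))-1|\to\bbE|p(\zeta)-1|$. With \eqref{approx}, this yields
\[
d(t)\to\tfrac12\bbE|h(\zeta)-1|=F(v).
\]

For the last claim, take any sequence of points $x\in G$. The number $\Lambda(x)$ is real and $|\Lambda(x)|\le V(2t)$, so it suffices to treat subsequences along which $\Lambda(x)$ has a limit $\Lambda_0$. For real constants $\alpha,\alpha'$, the function $\alpha L(\cdot)+\alpha'L(x-\cdot)$ has the form required in Lemma \ref{moments}, with
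\[
b_y=\alpha\overline{w_y}+\alpha'w_y\overline{\rho_y(x)},\qquad \tau^2=(\alpha^2+\alpha'^2)V(2t)+2\alpha\alpha'\Lambda(x).
\]
As $\alpha,\alpha'$ are arbitrary, the joint moments of $(L(U),L(x-U))$ converge to those of a centered Gaussian pair $(\zeta,\zeta')$ with variances $v$ and covariance $\Lambda_0$. The semigroup property reads
\[
f_{2t}(x)=\bbE\big[f_t(U)f_t(x-U)\big].
\]
Both $U$ and $x-U$ are uniform. By \eqref{approx} and the Cauchy--Schwarz inequality, we may replace $f_t$ by $p(L)$ in both factors, pass to the limit, and then let $p$ approach $h$. Hence $f_{2t}(x)\to\bbE[h(\zeta)h(\zeta')]=e^{\Lambda_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(a) The function $V$ decreases continuously from $|\cP|\ge M$ to $0$. For fixed $v>0$ and large $M$, define $t_v$ by $V(2t_v)=v$. The functions $d(t)$ and $F(\log Z(2t))$ are nonincreasing with values in $[0,1]$, and by Lemma \ref{profile} both tend to $F(v)$ at $t=t_v$. Fix $J\geq2$, and use the values of $v$ with $F(v)\in\{1/J,\dots,(J-1)/J\}$. Monotonicity shows that the two functions differ by at most $1/J+o(1)$, uniformly on $[0,\infty)$. This proves \eqref{universal}.

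Given $\varepsilon\le1/2$, choose $v>v'$ with $F(v)>1-\varepsilon$ and $F(v')<\varepsilon$. For large $M$, both $\tmix(1-\varepsilon)$ and $\tmix(\varepsilon)$ lie in $[t_v,t_{v'}]$. Since $V(s+s')\le e^{-\delta s'}V(s)$ for $s'\ge0$, this interval has length at most $\log(v/v')/(2\delta)$. Its endpoints have order $\log M$ by \eqref{range}. Restoring the original time scale completes (a).

(b) Suppose that $V_S(s)\to v\in(0,\infty)$. Since $V_S(s)\ge Me^{-s}$, we have $s\ge\log M-\cO(1)$. By Lemma \ref{sparse},
\[
\sum_{y\in\cP\setminus S}e^{-s\psi(y)}\le M^{1+o(1)}e^{-(1+\delta)s}\to0 .
\]
So Lemma \ref{profile} applies with $t=s/2$, and $\cP$ may be replaced by $S$ in the definition of $\Lambda$. This gives \eqref{local}, the limit of $\chi^2(s/2)$, and $d(s/2)\to F(v)$. Uniformity in time follows by monotonicity, as in (a).
\end{proof}

\subsection{Walks on $\bbZ_q^n$}

We now return to the original time scale.

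\begin{proof}[Proof of Theorem \ref{torus}]
Identify $\widehat G$ with $\bbZ_q^n$, take $S=\{\pm e_1,\dots,\pm e_n\}$, and put $\lambda_0:=2\pi^2\sigma^2/(nq^2)$. Then $n\le M\le2n$, and $|y|=\|y\|_1$ for the representatives in \eqref{lineardecay}. The bound $1-\cos x\le x^2/2$ and \eqref{lineardecay} give $\kappa\lambda_0\le\lambda\le\lambda_0$. So the Expansion Condition holds with this $\kappa$ and $\delta=\min\{\kappa,1/3\}$. By Lemma \ref{jumps}, $R\le4r=M^{o(1)}$. Theorem \ref{general}(a) proves (a).

In (b), $q\to\infty$, so eventually $M=2n$. If $\|y\|_1\ge2/\kappa$, then $\psi(y)\ge2\lambda_0$. Otherwise $|y\cdot Y|\le2r/\kappa$, and Taylor's theorem gives, uniformly in such $y$,
\begin{equation}\label{taylor}
\psi(y)=\big(1+\cO(r^2/q^2)\big)\,\lambda_0\,y^T\Gamma y .
\end{equation}
When $2\le\|y\|_1<2/\kappa$, the integrality of $y$ implies
\[
y^T\Gamma y\ge\|y\|_2^2-\frac\kappa8\|y\|_1^2\ge\frac34\|y\|_1\ge\frac32 .
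\]
Theorem \ref{general}(b) therefore applies for large $n$. By \eqref{taylor}, $\psi(u)=\lambda_0(1+o(1/\log n))$ uniformly on $S$. Hence $V_S(2t)\to e^{-c}$ at $t=(\log(2n)+c)/(2\lambda_0)$, as required.
\end{proof}

\subsection{Discussion of the Conditions}

Write $c_q:=1-\cos(2\pi/q)$, and note that $c_q\le2\pi^2/q^2$. For integers $|j|\le q/2$,
\begin{equation}\label{cosine}
1-\cos\left(\frac{2\pi j}q\right)=2\sin^2\left(\frac{\pi j}q\right)\ge\frac{8j^2}{q^2}\ge\frac25\,c_q|j| .
\end{equation}

\begin{example}[Comparison with simple random walk]
Suppose that the Dirichlet form of simple random walk on $\bbZ_q^n$ is at most $A$ times that of our walk. Testing on characters and using \eqref{cosine} gives $\psi(y)\ge8\|y\|_1/(Anq^2)$. So \eqref{lineardecay} holds for all $q\ge2$ as soon as $A\sigma^2$ is bounded. In \cite[Example 2]{FH}, the same comparison is used under the restriction $q/\log q\gg An\sigma^2/\log n$.
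\end{example}

\begin{example}[Large correlations move the cutoff]
Let $n$ be even. With probability $1/2$, let $Y$ be uniform on the vectors $\pm e_i$. Otherwise let it be uniform on the vectors $\pm(e_{2j-1}+e_{2j})$. Then $\sigma^2=3/2$ and we can take $A=2$, so Theorem \ref{torus}(a) applies, although paired coordinates have correlation $2/3$. We have $\psi(e_{2j-1}-e_{2j})=c_q/n$, and hence $Z(2t)\ge\frac n2e^{-2tc_q/n}$. By \eqref{universal}, the mixing time is at least $(1-o(1))\,n\log(n)/(2c_q)$. For large $q$, this is asymptotically $3/2$ times the value in Theorem \ref{torus}(b). So that part needs some bound on the correlations.
\end{example}

\begin{example}[The range of $\kappa$ is sharp up to a factor $\log\log M$]
Let $G=\bbZ_2^n$, $S=\{e_1,\dots,e_n\}$ and $p=3\log(n)/n$. Let $Y$ have independent Bernoulli$(p/2)$ coordinates. Then $\psi(y)=1-(1-p)^{|y|}$, $\lambda=p$ and $R=2+(n-1)p$. By concavity, the Expansion Condition holds with $\delta=1$ and $\kappa=1/(6\log n)$. The Overlap Condition would require $\kappa\gg\log\log n/\log n$.

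At $t=n/3$ we have $Z(2t)\ge2^ne^{-2n/3}\to\infty$. On the other hand, the number $J$ of jumps exceeds $n/4$ with probability tending to one. Given such a $J$, the coordinates are independent with bias $(1-p)^J\le n^{-3/4}$. The conditional chi-square distance is then at most $(1+n^{-3/2})^n-1\to0$. Thus $d(t)\to0$, and \eqref{universal} fails.
\end{example}

\section{Contingency Tables}

Let $G$ be the group of $n_1\times\dots\times n_k$ tables with zero line sums, and let $Y$ be a uniformly chosen move. For a cell $a$, define $u_a\in\widehat G$ by $\rho_{u_a}(x)=e^{2\pi ix_a/q}$. We take $S:=\{\pm u_a\}$, with $a$ ranging over all $N$ cells.

Since every $n_i\ge3$, for distinct cells $a,b$ some move is $\pm1$ at $a$ and $0$ at $b$. So $u_a$ has order $q$, and $u_a\ne\pm u_b$. Hence $|S|$ is the number $M$ in Theorem \ref{tables}. A move changes a given cell with probability $2^k/N$, so
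\begin{equation}\label{lambda}
\Psi(u)=\psi(u)=\lambda=\frac{2^kc_q}N\qquad\text{for all }u\in S .
\end{equation}

\subsection{The Expansion Condition}

\begin{lemma}\label{cone}
The moves generate $G$, the set $S$ generates $\widehat G$, and $\psi(y)\ge\frac25\,2^{-k}\lambda|y|$ for all $y\in\widehat G$.
\end{lemma}

\begin{proof}
Fix a cell $a$. The linear map $e_j\mapsto e_j-e_{a_i}$ of $\bbZ_q^{n_i}$ fixes every vector with sum zero. Applying these maps in all $k$ directions gives
\[
x=\sum_bx_b\,g_{ab}\qquad\text{for all }x\in G .
\]
Each $g_{ab}$ is a move or is zero, so the moves generate $G$.

Write $\rho_y(g_{ab})=e^{2\pi ij_{ab}/q}$, with integers $|j_{ab}|\le q/2$. The last display shows that $y=\sum_bj_{ab}u_b$. Thus $S$ generates $\widehat G$, and $\sum_b|j_{ab}|\ge|y|$ for every $a$. The walk chooses among at most $N^2$ pairs $(a,b)$, and $j_{ab}=0$ for all other pairs. By \eqref{cosine},
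\[
\psi(y)\ge\frac1{N^2}\sum_{a,b}\left(1-\cos\frac{2\pi j_{ab}}q\right)\ge\frac{2c_q}{5N}\,|y| .\qedhere
\]
\end{proof}

\subsection{The Slowest Characters}

\begin{lemma}\label{gap}
If $y\notin S\cup\{0\}$, then $\psi(y)\ge\frac43\lambda$.
\end{lemma}

\begin{proof}
Write $y=\sum_ay_au_a$, and regard $y$ as the array $(y_a)$ over $\bbZ_q$. A \emph{box} is a choice of an unordered pair of indices in each direction. It determines a move $g$ up to sign; we fix the sign by listing each pair in increasing order. Call $\sum_ay_ag_a\in\bbZ_q$ the \emph{box sum} of $y$. Since the moves generate $G$, arrays with the same box sums define the same character. Let $\nu(y)$ be the number of nonzero box sums, and let $\Pi_k:=\prod_{i\le k}(n_i-1)$. We claim that, if $\nu(y)>0$, then
\begin{enumerate}[(i)]
\item $\nu(y)\ge\Pi_k$;
\item $\nu(y)\ge\frac43\Pi_k$, unless $y$ has the box sums of an array supported on one cell.
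\end{enumerate}

We use induction on $k$. For $k=0$ there is one cell and one box, and the claim is trivial. For $k\ge1$, put $n:=n_k$, and let $y^1,\dots,y^n$ be the slices of $y$ in the last direction. Then
\[
\nu(y)=\sum_{i<j}\nu(y^i-y^j).
\]
Call two slices equivalent if they have the same box sums. There are at least two classes, and by induction each inequivalent pair contributes at least $\Pi_{k-1}$.

If some class has size between $2$ and $n-2$, then $n\ge4$, and there are at least $2(n-2)\ge\frac43(n-1)$ inequivalent pairs. If all classes are singletons, there are $\binom n2\ge\frac32(n-1)$. In both cases $\nu(y)\ge\frac43\Pi_k$. In the remaining case, one slice $y^i$ is exceptional and all the others are equivalent to some $y^j$. Then $y$ has the box sums of the array whose $i$th slice is $z:=y^i-y^j$ and whose other slices vanish. So $\nu(y)=(n-1)\nu(z)$, and (i) and (ii) pass from $z$ to $y$. This proves the claim.

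There are $N\Pi_k/2^k$ boxes, and a nonzero box sum $j$ has $1-\cos(2\pi j/q)\ge c_q$. Hence $\psi(y)\ge\lambda\nu(y)/\Pi_k$. By (ii), it remains to consider $y=ju_a$ with $2\le|j|\le q/2$. Here $q\ge4$, and
\[
\frac{\psi(y)}\lambda=\frac{1-\cos(2\pi j/q)}{c_q}\ge\frac{1-\cos(4\pi/q)}{c_q}=4\cos^2(\pi/q)\ge2 .\qedhere
\]
\end{proof}

\subsection{The Profile in Continuous Time}

By \eqref{lambda} and Lemmas \ref{cone} and \ref{gap}, the Expansion Condition and the extra hypothesis of Theorem \ref{general}(b) hold with $\delta=1/3$ and $\kappa=\frac252^{-k}$. Lemma \ref{jumps} gives $R\le2^{k+2}$. Our assumption on $k$ then implies
\[
\log(R\log M)=\cO(\log\log N)\ll2^{-k}\log N,
\]
which is the Overlap Condition.

The time in Theorem \ref{tables} is $t=(\log M+c)/(2\lambda)$, so $V_S(2t)=Me^{-2\lambda t}=e^{-c}$. Theorem \ref{general}(b) gives the two limits of Theorem \ref{tables}(a) in continuous time.

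\subsection{The Profile in Discrete Time}

Since $Y$ is symmetric, the discrete-time eigenvalues are $1-\psi(y)$. We first show that $\psi\le3/2$. Choose three distinct indices $i,j,l$ uniformly in the first direction, and choose the factor $g$ of a move in the other directions as usual. The three moves
\[
(e_j-e_i)\otimes g,\qquad(e_l-e_j)\otimes g,\qquad(e_i-e_l)\otimes g
\]
each have the law of $Y$, and they sum to zero. The cosines of three angles that sum to zero add up to at least $-3/2$. So $1-\psi(y)\ge-1/2$.

Let $T:=\lfloor t\rfloor$, and let $\tilde f_T$ be the density of the discrete-time walk after $T$ steps. By Parseval's identity,
\begin{equation}\label{discrete}
\bbE\big(\tilde f_T(U)-f_T(U)\big)^2=\sum_y\Big((1-\psi(y))^T-e^{-T\psi(y)}\Big)^2 .
\end{equation}
The terms with $\psi(y)>1$ contribute at most $4q^N4^{-T}$. This tends to zero, because $T\asymp2^{-k}Nq^2\log N\gg N\log q$.

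For $0\le x\le1$ we have $1-x^2\le(1-x)e^x\le1$, and so $0\le e^{-Tx}-(1-x)^T\le Tx^2e^{-Tx}$. Using $x^4\le24\lambda^4e^{x/\lambda}$, we bound the other terms of \eqref{discrete} in total by
\[
24\,T^2\lambda^4\,Z(2T-1/\lambda).
\]
Since $\lambda\to0$, we have $V_S(2T-1/\lambda)\to e^{1-c}$, and the last factor is bounded by Theorem \ref{general}(b). Also $T\lambda^2=\cO(2^kN^{-1}\log N)\to0$. Thus \eqref{discrete} tends to zero. As $V_S(2T)\to e^{-c}$, the continuous-time limits hold at time $T$, and they pass to $\tilde f_T$. This completes the proof of Theorem \ref{tables}(a).

\begin{remark}
For the continuous-time chi-square limit, the range of $2^k$ is sharp up to a factor $\log\log N$. Take $q=2$, $n_i\ge k$ and $2^k\gg\log N$. Then $\log|G|=\Pi_k\log2\asymp N$, while $t\ll N$. Hence $Z(2t)\ge|G|e^{-4t}\to\infty$. We do not know the largest range of $k$ in which the total variation limit holds.
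\end{remark}

\subsection{The Separation Profile}

By \eqref{local} and \eqref{lambda}, uniformly in $x\in G$,
\[
f_{2t}(x)=\exp\left(\frac{e^{-c}}N\sum_a\cos\frac{2\pi x_a}q\right)+o(1).
\]
Minimizing over $x$ gives the formula for $\sep(2t)$. It remains to estimate $\beta$, which is clearly at most $1$.

Split each $[n_i]$ into intervals of length $2$ or $3$. This tiles the table by blocks of at most $3^k$ cells. On a block with $N'$ cells, take a uniformly random array with zero line sums, and let $H$ be the average of $\cos(2\pi x_a/q)$ over the block. Each entry is uniform on $\bbZ_q$, so $\bbE H=0$. By orthogonality of characters, the product of two of these cosines has nonnegative mean, and the square of one has mean at least $1/2$. So $\bbE H^2\ge1/(2N')$. If $-\beta'$ is the least value of $H$, then
\[
0\le\bbE\big[(1-H)(H+\beta')\big]=\beta'-\bbE H^2 .
\]
Placing a minimizing array on every block produces an element of $G$, and shows that $\beta\ge\frac123^{-k}$.

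Finally, suppose that $k$ is constant and $\min_in_i\to\infty$. All but $o(N)$ cells can be covered by disjoint $2\times\dots\times2$ blocks. On each of them place $\lfloor q/2\rfloor$ times the corresponding move, and put zero elsewhere. Every covered cell then attains the least possible value of $\cos(2\pi x_a/q)$, which is $-1$ for even $q$ and $-\cos(\pi/q)$ for odd $q$. This gives the stated asymptotics of $\beta$, and completes the proof of Theorem \ref{tables}. \qed

\begin{thebibliography}{99}

\bibitem{BLY} J.~Barrera, B.~Lachaud, and B.~Ycart, \emph{Cut-off for $n$-tuples of exponentially converging processes}, Stochastic Process. Appl. \textbf{116} (2006).

\bibitem{BHS} G.~Blachar, J.~Hermon, and J.~Salez, \emph{Cutoff on abelian groups}, arXiv:2611.23180 (2026).

\bibitem{DG} P.~Diaconis and A.~Gangolli, \emph{Rectangular arrays with fixed margins}, Discrete Probability and Algorithms, Springer, 1995, pp.~15--41.

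\bibitem{DGM} P.~Diaconis, R.~L. Graham, and J.~A. Morrison, \emph{Asymptotic analysis of a random walk on a hypercube with many dimensions}, Random Structures Algorithms \textbf{1} (1990).

\bibitem{FH} Z.~Fang and A.~Heeszel, \emph{Cutoff for contingency table and torus random walks with low incremental correlations}, arXiv:2407.16203 (2024).

\bibitem{HHS} J.~Hermon, X.~Huang, and J.~Salez, \emph{Cutoff for random walks on nilpotent groups}, arXiv:2610.35561 (2026).

\bibitem{H} R.~Hough, \emph{Mixing and cut-off in cycle walks}, arXiv:1512.00571 (2015).

\bibitem{HJL} R.~Hough, D.~Jerison, and L.~Levine, \emph{Sandpiles on the square lattice}, Comm. Math. Phys. \textbf{367} (2019).

\bibitem{J} S.~Janson, \emph{Random regular graphs: asymptotic distributions and contiguity}, Combin. Probab. Comput. \textbf{4} (1995).

\bibitem{LM} N.~Linial and R.~Meshulam, \emph{Homological connectivity of random 2-complexes}, Combinatorica \textbf{26} (2006).

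\bibitem{MW} R.~Meshulam and N.~Wallach, \emph{Homological connectivity of random $k$-dimensional complexes}, Random Structures Algorithms \textbf{34} (2009).

\bibitem{NN} E.~Nestoridi and O.~Nguyen, \emph{On the mixing time of the Diaconis--Gangolli random walk on contingency tables over $\mathbb Z/q\mathbb Z$}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{56} (2020), 983--1001.

\bibitem{NO} E.~Nestoridi and S.~Olesker-Taylor, \emph{Limit profiles for reversible Markov chains}, Probab. Theory Related Fields \textbf{182} (2022).

\bibitem{PS} F.~Pedrotti and J.~Salez, \emph{The local product condition implies cutoff}, arXiv:2607.05345 (2026).

\bibitem{P} O.~Penrose, \emph{Convergence of fugacity expansions for classical systems}, Statistical Mechanics: Foundations and Applications, Benjamin, 1967.

\bibitem{PY} A.~Procacci and S.~A. Yuhjtman, \emph{Convergence of Mayer and virial expansions and the Penrose tree-graph identity}, Lett. Math. Phys. \textbf{107} (2017).

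\bibitem{RW} R.~W. Robinson and N.~C. Wormald, \emph{Almost all regular graphs are Hamiltonian}, Random Structures Algorithms \textbf{5} (1994).

\bibitem{T} L.~Teyssier, \emph{Limit profile for random transpositions}, Ann. Probab. \textbf{48} (2020).

\end{thebibliography}
\end{document}
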